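# THE EXACT COST OF LEARNING FROM MULTIPLE NOISY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that identifies computable functions in the limit may be given $k$ texts, of which only a majority of $j$ are known to obey a bound on spurious data. Baliga, Jain and Sharma asked how many extra errors its final program must then be allowed, in comparison with learning from one noisy text. Their main theorem is a sufficient condition for a separation when $j=2$ and $k=3$.

This paper gives a necessary and sufficient condition for every majority and all finite bounds on noise and errors. The number of extra errors equals a computable, Helly-type quantity of Hamming balls. In particular, inclusion between any two of these criteria is decidable.

Explicit results follow. For three texts, the earlier lower bound is strengthened and the exact value is found in new ranges. For any fixed $j<k$, error bound $b$ and equal noise bounds, the largest noise level at which multiple texts are a restriction has order $b2^b$. The number of extra errors is also determined up to constants.

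**Key words.** inductive inference, noisy data, multiple sources, anomalies, Helly-type theorems.

**AMS subject classifications.** 68Q32, 03D80, 05D05

## 1. Introduction.

Suppose a learner reads the graph of an unknown computable function, one pair at a time, and conjectures a program after each pair. It succeeds if its conjectures settle on a program for the function. This is Gold's model of identification in the limit [7]. Case and Smith [3] studied the variant in which the final program may make a bounded number of errors, and Fulk and Jain [5] the variant in which the data may contain a bounded number of inaccuracies.

Baliga, Jain and Sharma [2] let the data come from several sources. A majority of the sources respect the bound on inaccuracies, the others are arbitrary, and the learner is not told which are which. They showed that this can be harder than learning from a single inaccurate source, and that extra errors in the final program can compensate. They posed the problem of finding the exact trade-off and gave partial answers for three sources. We know of no later improvement of those answers. Subsequent work on noise concerns other models, such as that of Stephan [12], or other tasks, such as language generation [9].

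We solve the problem for spurious data, for any number of sources, by reducing it to a finite question about intersections of Hamming balls. Reductions of other inclusion problems to finite combinatorics are known, notably that of Kummer and Stephan [8] for parallel learning. To draw explicit consequences we use the Helly theorem of Alon, Jin and Sudakov [1] and a construction of Ellis [4].

Sections 2 and 3 contain notation and background. Section 4 defines the combinatorial quantity and describes the results, and Section 5 proves them.

## 2. Notation.

For recursion theory we follow [10]. $N$ is the set of natural numbers, $\mathcal R$ is the class of total recursive functions, and $\varphi$ is an acceptable programming system with step counter $\Phi$. The pairing function $\langle\cdot,\cdot\rangle$ has projections $\pi_1,\pi_2$. A program $p$ makes an *error* for $f$ at $x$ if $\varphi_p(x)$ is undefined or differs from $f(x)$. Logarithms are to base 2.

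A *word of length $n$* is a function from $\{0,\dots,n-1\}$ to $N$. Functions are identified with their graphs. We write $f[n]$ for the initial segment of $f$ of length $n$, and use juxtaposition for concatenation. Hamming distance is denoted by $\mathrm{dist}$, and $V(m,r)=\sum_{i\le r}\binom mi$.

A *family* is a finite set of words of one length $n$. Its *noise* is
$$\nu(H)=\mathrm{card}\Big(\bigcup H\Big)-n,\qquad \nu(\emptyset)=0 .$$
Thus, for any $g\in H$, $\nu(H)$ counts the pairs of $\bigcup H$ outside $g$. In particular $\nu(\{g,h\})=\mathrm{dist}(g,h)$.

## 3. Preliminaries.

A *text* is an infinite sequence of pairs, and $\mathrm{content}(T)$ is the set of pairs in the text $T$. A text is *$c$-noisy* for $f$ if it contains all pairs of $f$ and at most $c$ others.

**Definition 3.1** (see [2]). A *format* is a triple $\gamma=(j,k,c)$ of natural numbers with $k\ge j>k/2$.

1. A *$\gamma$-input* for $f$ is a $k$-tuple of texts, at least $j$ of which are $c$-noisy for $f$.
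2. A *learning machine* $\mathbf M$ is a total computable map from $k$-tuples of finite sequences of pairs to programs. It *converges to $p$* on $(T_1,\dots,T_k)$ if $\mathbf M(T_1[n_1],\dots,T_k[n_k])=p$ whenever all the $n_i$ are large enough.
3. A class $\mathcal C\subseteq\mathcal R$ is in $\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^d$ if some machine, on every $\gamma$-input for any $f\in\mathcal C$, converges to a program with at most $d$ errors for $f$.

For $j=k=1$ we write $\mathbf N^c\mathbf{Ex}^d$.

We use the following known results.

**Theorem 3.2** ([2, Proposition 4.4, Theorems 5.24 and 5.10]). *For $k\ge j>k/2$ and all $a,b,c,d\in N$:*

1. $\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^d\subseteq\mathbf N^c\mathbf{Ex}^d$.
2. $\mathbf{Mul}^j_k\mathbf N^a\mathbf{Ex}^0\not\subseteq\mathbf N^{a+1}\mathbf{Ex}^d$.
3. $\mathbf N^c\mathbf{Ex}^b\subseteq\mathbf{Mul}^2_3\mathbf N^c\mathbf{Ex}^{b+\lceil c/2\rceil}$.

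**Theorem 3.3** ([1, Theorem 1.5]). *Suppose the words $g_1,\dots,g_r,h_1,\dots,h_r$ satisfy $\mathrm{dist}(g_i,h_i)>b$ for all $i$, and $\mathrm{dist}(g_i,h_l)\le b$ for $i\ne l$. Then $r\le2^{b+1}$.*

**Theorem 3.4** ([4, Theorem 12], with a weaker constant). *For $1\le s\le m$ there is a collection of at least $2^m\binom ms/(3V(m,s))$ subcubes of $\{0,1\}^m$ of dimension $s$, each of which has a vertex lying in none of the others.*

We also use Shoenfield's limit lemma [11] in the following form. Suppose a procedure reads a tuple $T$ of texts and may ask whether given computations with oracle $T$ halt. Then some learning machine converges on $T$ to the output of the procedure whenever the procedure terminates. The machine reruns the procedure with growing time bounds and answers its questions by bounded simulation on the data seen.

## 4. Multiple Noisy Texts and Hamming Balls.

Fix formats $\alpha=(j',k',a)$ and $\gamma=(j,k,c)$. We ask when a learner for $\alpha$-inputs can be replaced by one for $\gamma$-inputs. The question of [2] is the case $j'=k'=1$. We first describe the sets of initial segments that one input can leave undistinguished.

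**Definition 4.1.** A family $G$ is *$\gamma$-compatible* if it has subfamilies $G_1,\dots,G_k$, each of noise at most $c$, such that every word of $G$ lies in at least $j$ of them.

Subfamilies of compatible families are compatible. Every family of noise at most $c$ is $\gamma$-compatible, and for $j=k=1$ there are no others.

Let $G$ be a $\gamma$-compatible family of words of length $n$, with $G_1,\dots,G_k$ chosen canonically. Let $\tau$ be a finite or infinite sequence of numbers. Define $I_\gamma(G,\tau)$ as the $k$-tuple whose $i$th component lists $\bigcup G_i$ and then $(n,\tau(0)),(n+1,\tau(1)),\dots$. For infinite $\tau$, this tuple is a $\gamma$-input for $g\tau$ for every $g\in G$.

**Definition 4.2.** Let $G$ be a nonempty family with *radii* $w:G\to\{0,\dots,b\}$.

1. A *center* of $H\subseteq G$ is a word $h$ with $\mathrm{dist}(h,g)\le w(g)$ for all $g\in H$.
2. The *defect* of $G$ is $\min_h\max_{g\in G}\big(\mathrm{dist}(h,g)-w(g)\big)$.
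3. For $g_0\in G$, the triple $(G,g_0,w)$ is an *$(\alpha,\gamma,b)$-configuration* if $G$ is $\gamma$-compatible and every $\alpha$-compatible $H$ with $g_0\in H\subseteq G$ has a center.
4. For $c\le a$, the *loss* $\lambda(\alpha,\gamma,b)$ is the largest defect of such a configuration. When $j'=k'=1$ we write it as $\lambda^j_k(a,b,c)$.

**Proposition 4.3.** *Let $c\le a$. In every configuration,*
$$\mathrm{dist}(g,g_0)\le\min(c,2b)\quad\text{for all }g\in G. \tag{1}$$
*Moreover $0\le\lambda(\alpha,\gamma,b)\le\min(b,c)$, and $\lambda$ is computable.*

*Proof.* Since $2j>k$, the words $g$ and $g_0$ lie in a common $G_i$. So $\mathrm{dist}(g,g_0)\le c\le a$. Hence $\{g_0,g\}$ has a center, and $\mathrm{dist}(g,g_0)\le w(g)+w(g_0)$. This gives (1), and the choice $h=g_0$ shows that the defect is at most $\min(b,c)$. A single word of radius 0 has defect 0.

Any $j$ of the $G_i$ that contain $g_0$ cover $G$, so $\nu(G)\le jc$. Centers and optimal words $h$ may be taken inside $\bigcup G$. We may therefore delete the coordinates on which $G$ is constant and rename the values at each remaining coordinate. The length and all values are then at most $jc$, so a finite search finds $\lambda$. □

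We now describe the results. The main theorem of [2], Theorem 5.4 there, states that $\mathbf N^a\mathbf{Ex}^b\not\subseteq\mathbf{Mul}^2_3\mathbf N^c\mathbf{Ex}^d$ if there are $r,\beta\in N$ with
$$r-b\le\beta\le\min(b,r),\quad r\le c,\quad a<2r,\quad d<b+\max(\beta-r/2,\ \beta/3). \tag{2}$$
These conditions force $a<\min(2c,4b)$.

Section 5.1 replaces (2) by an exact condition for all formats: inclusion holds just when $c\le a$ and $d\ge b+\lambda$. Section 5.2 shows that the loss vanishes once $a\ge4b2^b$, even if $c=a$. Section 5.3 gives explicit lower bounds. These contain (2), and they show that the order $b2^b$ is correct. For example, when $a=c=4b-1$, condition (2) yields a separation for $d<4b/3$, whereas the separation holds exactly for $d<2b$. Section 5.4 determines the order of magnitude of the loss.

## 5. Results.

### 5.1. The Inclusion Problem.

**Theorem 5.1.** *Let $\alpha=(j',k',a)$ and $\gamma=(j,k,c)$ be formats, and let $b,d\in N$. Then*
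$$\mathbf{Mul}^{j'}_{k'}\mathbf N^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^d
\iff c\le a\ \text{ and }\ d\ge b+\lambda(\alpha,\gamma,b).$$

We record two immediate corollaries before the proof.

**Corollary 5.2.** *$\mathbf N^a\mathbf{Ex}^b-\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^d\ne\emptyset$ if and only if $c>a$ or $d<b+\lambda^j_k(a,b,c)$.*

**Corollary 5.3.** *The inclusion in Theorem 5.1 is decidable from its eight parameters.*

The proof has two halves. In the simulation, the new learner waits until the old one has converged on all inputs associated with some candidate initial segment $g_0$. The resulting programs provide centers. A program that spends $w(g)$ of its errors on the initial segment has only $b-w(g)$ left for the remaining arguments.

In the diagonalization, those $b-w(g)$ errors are actually forced. Here we use self-describing functions with withheld values, as in [3] and [2].

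*Proof* (Theorem 5.1). If $c>a$, the inclusion fails by parts 1 and 2 of Theorem 3.2. Assume $c\le a$, and put $\lambda=\lambda(\alpha,\gamma,b)$.

**Simulation.** Let $\mathbf M$ identify $\mathcal C$ from $\alpha$-inputs with at most $b$ errors. Let $T=(T_1,\dots,T_k)$ be a $\gamma$-input for $f\in\mathcal C$. By the limit lemma, it suffices to find a program with at most $b+\lambda$ errors using halting questions relative to $T$.

*Step 1.* Let $U$ be the set of pairs occurring in at least $j$ of the texts. Then $f\subseteq U$. Since $j>k-j$, every pair of $U$ occurs in a text that is $c$-noisy for $f$, so $U-f$ is finite.

Find $n$ such that $U$ is single-valued on arguments $x\ge n$, and list the finite set $U'=\{(x,y)\in U\mid x<n\}$. The tail $\tau=(f(n),f(n+1),\dots)$ is now computable from $T$.

Let $G^*_i$ consist of the words of length $n$ contained in $U'\cap\mathrm{content}(T_i)$. Replace it by $\emptyset$ if its noise exceeds $c$. Let $G^*$ consist of the words lying in at least $j$ of the $G_i^*$. Then $G^*$ is $\gamma$-compatible and contains $f[n]$.

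*Step 2.* For $g_0\in G^*$, let $\mathcal H(g_0)$ be the set of $\alpha$-compatible $H$ with $g_0\in H\subseteq G^*$. Search for $g_0$ and $s$ such that, for every $H\in\mathcal H(g_0)$, the program $p_H=\mathbf M(I_\alpha(H,\tau[s]))$ satisfies:

- (i) $\mathbf M(I_\alpha(H,\tau[t]))=p_H$ for all $t\ge s$;
- (ii) $p_H$ makes at most $b$ errors for $g_0$ on arguments below $n$;
- (iii) there are at most $b$ arguments $x\ge n$ with $\varphi_{p_H}(x)\!\downarrow\,\ne f(x)$.

Finitely many questions decide each condition. The search ends, because $g_0=f[n]$ with a large $s$ qualifies. The word $g_0$ actually found may differ from $f[n]$.

*Step 3.* Let $h_H$ be the restriction of $\varphi_{p_H}$ to arguments below $n$, with 0 in place of undefined values. For $g\in G^*$ put
$$w(g)=\max\{\mathrm{dist}(h_H,g)\mid g\in H\in\mathcal H(g_0)\}.$$
This is defined, since $\mathrm{dist}(g,g_0)\le c\le a$ gives $\{g_0,g\}\in\mathcal H(g_0)$.

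Let $G=\{g\in G^*\mid w(g)\le b\}$. By (ii), $g_0\in G$. The words $h_H$ are centers, so $(G,g_0,w)$ is an $(\alpha,\gamma,b)$-configuration. Find $h$ with $\mathrm{dist}(h,g)\le w(g)+\lambda$ for all $g\in G$.

*Step 4.* List the set $E$ of $x\ge n$ at which some $\varphi_{p_H}$ converges to a value other than $f(x)$. It is finite by (iii). Output a program that follows $h$ below $n$ and follows $f$ on $E$. On any other argument, it runs all the $p_H$ in parallel and returns the first value obtained.

To count the errors, let $g=f[n]$. If $g\in H\in\mathcal H(g_0)$, then $I_\alpha(H,\tau)$ is an $\alpha$-input for $f$. So by (i), $p_H$ has at most $b$ errors for $f$. Hence $w(g)\le b$, that is, $g\in G$.

Choose $H$ attaining the maximum $w(g)$. Then $p_H$ has at least $w(g)$ errors below $n$, so it diverges on at most $b-w(g)$ arguments $x\ge n$. From $n$ on, the output program can err only at these arguments. Its total number of errors is at most $(w(g)+\lambda)+(b-w(g))=b+\lambda$.

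**Diagonalization.** Fix a configuration $(G,g_0,w)$ of defect $\lambda$, with words of length $n$. Let $\mathcal C$ consist of all $f\in\mathcal R$ such that:

1. $g=f[n]$ belongs to $G$;
2. for some $e$, we have $\pi_1(f(x))=e$ for all $x\ge n$, and $e$ makes at most $b-w(g)$ errors for $f$ on arguments $x\ge n$;
3. if $g\ne g_0$, then for some $p$ with $\varphi_p=f$, we have $\pi_2(f(x))=p$ for all but finitely many $x$.

We first identify $\mathcal C$ from $\alpha$-inputs. For each text, form the family of words of $G$ contained in its content, and discard this family if its noise exceeds $a$. Let $H$ consist of the words lying in at least $j'$ of the remaining families. Then $H$ is $\alpha$-compatible and contains $g=f[n]$. It can be found in the limit because $G$ is finite.

Among the pairs seen so far in at least $j'$ texts, take one, $(x,\langle e,p\rangle)$, with $x$ largest. Eventually this is always a pair of $f$, and $x$ tends to infinity.

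- If $g_0\in H$, output the canonical program that follows a fixed center of $H$ below $n$ and follows $\varphi_e$ from $n$ on. It has at most $w(g)+(b-w(g))=b$ errors.
- If $g_0\notin H$, output $p$. In this case $g\ne g_0$, so by clause 3 the outputs converge to a program for $f$.

Thus $\mathcal C\in\mathbf{Mul}^{j'}_{k'}\mathbf N^a\mathbf{Ex}^b$.

Now let $\mathbf M$ be any machine with $k$ input streams. By the recursion theorem there is a program $e$ that behaves as follows. At the start of Stage $s$, the values of $\varphi_e$ defined so far form a finite sequence $\tau_s$, placed at the arguments $n,n+1,\dots$. The sequence $\tau_0$ is empty.

**Begin Stage $s$**

1. Let $q=\mathbf M(I_\gamma(G,\tau_s))$. For $x<n$, let $h(x)=\varphi_q(x)$ if $\Phi_q(x)\le s$, and $h(x)=0$ otherwise. Choose $g\in G$ with $\mathrm{dist}(h,g)\ge w(g)+\lambda$.
2. By the recursion theorem with parameters, compute $p$ such that $\varphi_p=g\,\tau_s\,vvv\cdots$, where $v=\langle e,p\rangle$. Let $X$ consist of the first $b-w(g)$ arguments that are at least $n+|\tau_s|$.
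3. Set $\varphi_e(x)=v$ for the arguments $x\ge n+|\tau_s|$ outside $X$, one at a time in increasing order. Meanwhile search for one of the following, and go to step 4 on the first success:
   - (a) $t$ with $\mathbf M(I_\gamma(G,\tau_sv^t))\ne q$;
   - (b) $x<n$ with $s<\Phi_q(x)<\infty$;
   - (c) $x\in X$ with $\varphi_q(x)\!\downarrow\,=v$.
4. Define $\varphi_e$ on $X$ to be $\langle e,p+1\rangle$ in case (c), and $v$ otherwise. Append enough further values $v$ that the resulting sequence $\tau_{s+1}$ properly extends $\tau_s$ and, in case (a), extends $\tau_sv^t$. Go to Stage $s+1$.

**End Stage $s$**

*Case 1: Every stage ends.* Let $\tau=\bigcup_s\tau_s$ and $f=g_0\tau$. Then $f\in\mathcal C$, since $e$ makes no errors from $n$ on and clause 3 is vacuous.

Suppose $\mathbf M$ converges to $q$ on $I_\gamma(G,\tau)$. All sufficiently late stages then use this $q$, and none of them ends by (a) or (b). So each ends by (c) and creates a new error of $q$ for $f$. Hence $q$ has infinitely many errors.

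*Case 2: Stage $s$ starts and never ends.* Let $f=\varphi_p$, with $p$ as in that stage. From $n$ on, $e$ errs exactly on $X$, so $f\in\mathcal C$.

The tuple $I_\gamma(G,\tau_svvv\cdots)$ is a $\gamma$-input for $f$. Since (a) never succeeds, $\mathbf M$ can converge on it only to $q$. Since (b) never succeeds, $q$ errs at every $x<n$ with $h(x)\ne g(x)$. Since (c) never succeeds, $q$ errs on all of $X$. So $q$ has at least $(w(g)+\lambda)+(b-w(g))=b+\lambda$ errors.

It follows that $\mathcal C\notin\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^d$ for $d<b+\lambda$. □

From now on $j'=k'=1$ and $c\le a$. The subfamilies required to have centers are then those that contain $g_0$ and have noise at most $a$.

### 5.2. When Multiple Texts Cost Nothing.

**Theorem 5.4.** *Each of the following conditions implies $\mathbf N^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^b$.*

1. $a\ge4b2^b$.
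2. $ja\ge kc+(k-j)\min(c,2b)$.

For $j=2$ and $k=3$, part 2 is Theorems 5.13 and 5.14 of [2]. For every majority it shows that $a\ge3c$ suffices.

*Proof.* We show that $G$ has a center in every configuration $(G,g_0,w)$.

(1) Suppose not. Let $\{g_1,\dots,g_r\}$ be a minimal subfamily without a center, and let $h_i$ be a center of this subfamily with $g_i$ removed. Then $\mathrm{dist}(g_i,h_i)>w(g_i)$.

Append $b$ zeros to each $h_i$. Append $b-w(g_i)$ ones and $w(g_i)$ zeros to $g_i$. The padded words satisfy the hypothesis of Theorem 3.3, so $r\le2^{b+1}$. By (1), the family $\{g_0,g_1,\dots,g_r\}$ has noise at most $2br\le a$. It therefore has a center, a contradiction.

(2) Count the pairs outside $g_0$. Choose $j$ of the $G_i$ that contain $g_0$. The union of each has at most $c$ such pairs. By (1), the union of each remaining $G_i$ has at most $c+\min(c,2b)$. Every pair of $\bigcup G-g_0$ is counted at least $j$ times, so
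$$j\,\nu(G)\le kc+(k-j)\min(c,2b)\le ja .$$
Thus $G$ itself has a center. □

### 5.3. When Multiple Texts Cost Extra Errors.

#### 5.3.1. Three Texts.

**Theorem 5.5.** *Let $c\le a<\min(2c,4b)$.*

1. *If $a<2b$, then $\lambda^2_3(a,b,c)=\lceil c/2\rceil$.*
2. *If $a\ge2b$ and $u=\min\big(b,\lfloor(2c-a-1)/2\rfloor\big)$, then*
$$\lambda^2_3(a,b,c)\ \ge\ \max\Big(b-\frac{a+1-c}2,\ \ u,\ \ \frac{b+u}3\Big).$$

This contains condition (2) when $c\le a$. Indeed, under (2) both $\beta-r/2$ and $\beta/3$ are at most $c/2$. Also $\beta/3\le b/3$, and $a+1-c\le r$ gives $\beta-r/2\le b-(a+1-c)/2$. Part 1 was known for $c\le b$ [2, Corollary 5.5].

**Corollary 5.6.** *For $c<4b$, we have $\mathbf N^c\mathbf{Ex}^b\subseteq\mathbf{Mul}^2_3\mathbf N^c\mathbf{Ex}^d$ if and only if $d\ge b+\min(b,\lceil c/2\rceil)$.*

*Proof.* Take $a=c$, and use $\lambda\le\min(b,c)$. □

**Corollary 5.7.** *For $c\le a<4b$ and $2c>a+2b$, we have $\mathbf N^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^2_3\mathbf N^c\mathbf{Ex}^d$ if and only if $d\ge2b$.*

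*Proof.* Here $a\ge 2b$ and $u=b$. □

So the simulation of [2, Theorem 5.9], which doubles the number of errors, is optimal for every $b$.

*Proof* (Theorem 5.5). Partition $c$ coordinates into $U_0,U_1,U_2$, where $\mathrm{card}(U_0)=a+1-c$ and the sizes of $U_1,U_2$ differ by at most one. Let $g_0$ be the zero word. For $i=1,2$, let $g_i$ equal $i$ on $U_0\cup U_i$ and 0 elsewhere, and put $d_i=\mathrm{card}(U_0\cup U_i)$. Then
$$d_1+d_2=\nu(\{g_0,g_1,g_2\})=a+1,\qquad|d_1-d_2|\le1,\qquad\mathrm{dist}(g_1,g_2)=c .$$

(1) Here $d_i\le b$. Take $G=\{g_0,g_1,g_2\}$ with radii $b,0,0$. Its three two-element subfamilies show that it is $(2,3,c)$-compatible. A subfamily that contains $g_0$ and has noise at most $a$ lies in some $\{g_0,g_i\}$, which has the center $g_i$. The defect is at least $\lceil c/2\rceil$. The matching upper bound follows from Theorem 3.2(3) and Theorem 5.1.

(2) Here $b\le d_i\le2b$. Choose $U_i'\subseteq U_i$ of size $u$, for $i=1,2$. Let $A$ consist of the words that equal 1 on a subset of $U_1'$, equal 2 on a subset of $U_2'$ of the same size, and equal 0 elsewhere. Note that $g_0\in A$. Put $G=A\cup\{g_1,g_2\}$, with radius $b$ on $A$ and $w(g_i)=d_i-b$.

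Each of $A\cup\{g_1\}$, $A\cup\{g_2\}$ and $\{g_1,g_2\}$ takes at most two values at each coordinate. So $G$ is $(2,3,c)$-compatible.

A subfamily that contains $g_0$ and has noise at most $a$ lies in some $A\cup\{g_i\}$. Take a set of size $b$ between $U_i'$ and $U_0\cup U_i$. The word equal to $i$ on that set and 0 elsewhere has distance $d_i-b$ from $g_i$, and distance exactly $b$ from every word of $A$. Hence $(G,g_0,w)$ is a configuration.

Let $\ell$ be its defect, attained at $h$. We prove the three bounds in turn.

First, $c=\mathrm{dist}(g_1,g_2)\le(a+1-2b)+2\ell$. This is the first bound.

Next, let $z_i$ be the number of zeros of $h$ in $U_i'$. By symmetry assume $z_1\ge z_2$. Let $y\in A$ be nonzero exactly at $z_2$ of these zeros in each $U_i'$. On $U_1'\cup U_2'$, the word $h$ differs from $y$ in $2u-z_1+z_2$ places, and from $g_1$ in at least $z_1+u-z_2$ places. On $d_1-u$ further coordinates, $y$ and $g_1$ differ from each other. Therefore
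$$d_1+2u\le\mathrm{dist}(h,y)+\mathrm{dist}(h,g_1)\le d_1+2\ell,$$
and $\ell\ge u$.

Finally, let $y'\in A$ be nonzero on all of $U_1'\cup U_2'$, and consider
$$\mathrm{dist}(h,g_0)+\mathrm{dist}(h,y')+2\,\mathrm{dist}(h,g_1)+2\,\mathrm{dist}(h,g_2).$$
Each coordinate of $U_0$ contributes at least 4, each coordinate of $U_1'\cup U_2'$ at least 3, and each other coordinate at least 2. So the sum is at least $2(a+1)+2u$. It is at most $2b+2(a+1-2b)+6\ell$. Thus $\ell\ge(b+u)/3$. □

#### 5.3.2. Any Number of Texts.

The next theorem is a near converse of Theorem 5.4. It applies to noise levels exponentially larger than those allowed by (2).

**Theorem 5.8.** *Suppose $1\le c\le a\le b2^b/15$ and $c\ge ja/k+k(\log a+4)$. Then $\mathbf N^a\mathbf{Ex}^b-\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^b\ne\emptyset$.*

**Corollary 5.9.** *For $k>j>k/2$ there is a constant $c_0$ such that, for all $b$,*

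1. *$\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^b\subsetneq\mathbf N^c\mathbf{Ex}^b$ if $c_0\le c\le b2^b/15$;*
2. *$\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^b=\mathbf N^c\mathbf{Ex}^b$ if $c\ge4b2^b$.*

*Proof.* Take $a=c$ in Theorems 5.8 and 5.4, and use Theorem 3.2(1). □

The following lemma produces the configurations needed here and in Section 5.4.

**Lemma 5.10.** *Let $G$ be a family of words of length $n$ with radii $w\le b$, and let $g_0\in G$. Suppose we are given $\lfloor a/s\rfloor+1$ disjoint blocks of $s$ pairs each, all disjoint from $g_0$. Call their elements tags. Assume that:*

- *(i) every word of $G$ meets at most one block;*
- *(ii) at most $n+m$ pairs of $\bigcup G$ are not tags;*
- *(iii) for each tag, the words of $G$ not containing it have a center.*

*If $c\ge ja/k+m+js$, then $(G,g_0,w)$ is a configuration.*

*Proof.* There are more than $a$ tags. So a subfamily that contains $g_0$ and has noise at most $a$ omits some tag, and it has a center by (iii).

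Divide the blocks into $k$ groups of at most $a/(sk)+1$ blocks each. Let $G_i$ consist of the words all of whose tags lie in the groups $i,\dots,i+j-1$, taken modulo $k$. By (i), each word lies in at least $j$ of the $G_i$. By (ii), $\nu(G_i)\le m+js(a/(sk)+1)\le c$. □

The construction for Theorem 5.8 starts from the balls of radius $m-1$ around all vertices of the $m$-cube. This is the extremal example in [1, Proposition 2.1]. We then give many of the vertices private values.

*Proof* (Theorem 5.8). The hypotheses force $j<k$ and $b\ge3$. Let $m\ge3$ be least with $m2^m>30a$. Then $m\le b+1$ and $m\le\log a+4$. Put $s=\lfloor m/3\rfloor$, so that $s\ge m/5$.

For $1\le i\le s$ we have $\binom m{i-1}\le\frac12\binom mi$, so $V(m,s)\le2\binom ms$. Theorem 3.4 therefore supplies at least $2^m/6>a/s$ subcubes. Keep $\lfloor a/s\rfloor+1$ of them. In each, choose a vertex lying in none of the others, and let $Y$ be the set of chosen vertices.

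For $v\in Y$, let $E_v$ be the set of free coordinates of its subcube. For the other $v\in\{0,1\}^m$, let $E_v=\emptyset$. Take distinct numbers $t_v\ge2$ and define
$$g_v(x)=\begin{cases}t_v,&x\in E_v,\\ 1-v(x),&x\notin E_v.\end{cases}$$
Let $G=\{g_v\mid v\in\{0,1\}^m\}$, with all radii equal to $m-1$. A center is then a word that agrees with each member somewhere.

The blocks are $E_v\times\{t_v\}$ for $v\in Y$. As $g_0$ take any $g_v$ with $v\notin Y$; such a $v$ exists because each kept subcube contains only one vertex of $Y$.

Conditions (i) and (ii) of Lemma 5.10 hold with $n=m$. For (iii), let $v\in Y$ and $v'\ne v$. By the choice of $Y$, the vertices $v$ and $v'$ differ at some $x\notin E_{v'}$, and there $v(x)=g_{v'}(x)$. So $v$ is a center of $G-\{g_v\}$. Since $m+js\le km\le k(\log a+4)$, the lemma applies.

It remains to show that $G$ has no center. Given $h$, let $X=\{x\mid h(x)\ge2\}$. There are $2^{\mathrm{card}(X)}$ vertices $v$ that agree with $h$ outside $X$. For such a $v$, the words $h$ and $g_v$ can agree only at some $x\in X$ with $h(x)=t_v$. Each $x\in X$ serves at most one $v$, and $\mathrm{card}(X)<2^{\mathrm{card}(X)}$. So some $g_v$ differs from $h$ everywhere. Thus $\lambda^j_k(a,b,c)\ge1$, and Corollary 5.2 applies. □

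### 5.4. The Size of the Loss.

**Theorem 5.11.** *Fix $k>j>k/2$ and $\varepsilon>0$. Let $b\ge1$ and $1\le c\le a\le(k/j-\varepsilon)c$, and put $s=\max(1,b-\log a)$. Then*
$$1+\lambda^j_k(a,b,c)=\Theta\Big(1+\min\Big(c,\ \frac s{\log(2b/s)}\Big)\Big),$$
*with constants depending only on $j$, $k$ and $\varepsilon$.*

With $a=c$ and $b$ large, the loss thus first grows linearly in $c$. It has order $b$ for $b\le c\le2^{0.99b}$, and it falls to zero at a noise level of order $b2^b$.

We need one lemma for each direction.

**Lemma 5.12.** *Let $\ell\ge1$ and $m\le b+\ell$. If $(a+1)V(m,2\ell)<2^m$ and $c\ge ja/k+m+j$, then $\lambda^j_k(a,b,c)\ge\ell$.*

*Proof.* Gilbert's greedy argument [6] gives $z_0,\dots,z_{a+1}\in\{0,1\}^m$ with pairwise distances greater than $2\ell$. For $v\in\{0,1\}^m$, let $g_v$ be the complement of $v$ followed by one more value. This value is $i$ if $\mathrm{dist}(v,z_i)\le\ell$ for some $i\ge1$, and it is 0 otherwise. Give every word radius $m-\ell$, and take $g_{z_0}$ as the distinguished word.

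The blocks are the singletons $\{(m,i)\}$ for $1\le i\le a+1$. If $g_v$ omits $(m,i)$, then its distance from the word $z_i0$ is at most $m-\mathrm{dist}(v,z_i)+1\le m-\ell$. So Lemma 5.10 applies, with $n=m+1$ and blocks of size 1.

Every word differs from some $g_v$ in all of the first $m$ coordinates. Hence the defect is at least $\ell$. □

The proof of the next lemma adapts the polynomials and the dimension count of [1, Theorem 2.3]. An extra variable keeps track of the radii.

**Lemma 5.13.** *If $\lambda^j_k(a,b,c)\ge\ell=2i+1$, then $a<4b^2\,2^{b+\ell}/V(b+\ell,i)$.*

*Proof.* By Proposition 4.3, $b\ge1$. Put $\theta=V(b+\ell,i)/2^{b+\ell}$ and $r=\lfloor a/(2b)\rfloor$. Take a configuration $(G,g_0,w)$ of defect at least $\ell$, with words of length $n$.

For $p=1,\dots,r+1$, choose a center $h_p$ of $\{g_0,\dots,g_{p-1}\}$. Then choose $g_p\in G$ with $\mathrm{dist}(h_p,g_p)\ge w(g_p)+\ell$. The centers exist because, by (1), the families concerned have noise at most $2br\le a$.

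Work in $\mathbb Q[z,X_0,\dots,X_{n-1}]$. For a word $g$, let $\Lambda_g$ be the $\mathbb Q[z]$-span of the products $\prod_{x<n}F_x$ with $F_x\in\{X_x-g(x),\,z\}$. Put $A_h=z^b\Lambda_h$, and for $g\in G$ put $B_g=z^{b-w(g)}\Lambda_g$. Dimensions below are over $\mathbb Q$.

Suppose $g$ and $h$ differ exactly on a set $D$ of size $e$. Consider the $2^n$ products $P=\prod F_x$ in which
$$F_x\in\{X_x-g(x),\ X_x-h(x)\}\ \ (x\in D),\qquad F_x\in\{X_x-g(x),\ z\}\ \ (x\notin D).$$
They are linearly independent over $\mathbb Q(z)$. Let $t(P)$ be the number of $x\in D$ with $F_x=X_x-g(x)$.

For $x\in D$, the pairs $\{X_x-g(x),z\}$ and $\{X_x-g(x),z(X_x-h(x))\}$ have the same $\mathbb Q[z]$-span. The same holds with $g$ and $h$ exchanged. Hence $A_h$ has the $\mathbb Q[z]$-basis $z^{b+t(P)}P$, and $B_g$ has the basis $z^{b-w(g)+e-t(P)}P$.

For uniformly random $P$, the quantity $e-2t(P)$ is distributed as a sum $S_e$ of $e$ independent uniform signs. Comparing exponents gives two facts.

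(A) If $e\le w(g)$, then $A_h\subseteq B_g$ and $\dim B_g/A_h=2^n\,\mathbb E(w(g)-S_e)=2^nw(g)$.

(B) If $e\ge w(g)+\ell$, then $\dim A_h/(A_h\cap B_g)=2^n\,\mathbb E\max(0,S_e-w(g))\ge2^n\theta$.

For the inequality in (B), note that the expectation is nondecreasing in $e$ by Jensen's inequality. At $e=w(g)+\ell$, it is at least the probability of at most $i$ negative signs among $w(g)+\ell\le b+\ell$. That probability is at least $\theta$.

Let $L_p=B_{g_0}\cap\dots\cap B_{g_p}$. By (A), $A_{h_p}\subseteq L_{p-1}$. So (B) gives $\dim L_{p-1}/L_p\ge2^n\theta$ for $1\le p\le r$. On the other hand, $L_r$ contains $A_{h_{r+1}}$, whose codimension in $L_0$ is $2^nw(g_0)\le2^nb$. Thus $r\theta\le b$, and $a<2b(r+1)\le4b^2/\theta$. □

*Proof* (Theorem 5.11). Write $\lambda=\lambda^j_k(a,b,c)$ and $\psi=s/\log(2b/s)$.

*Upper bound.* We know that $\lambda\le\min(b,c)$. Let $i=\lfloor\lambda/32\rfloor$. It suffices to show that $i\ge16$ implies $i\le4\psi$.

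Put $L=\log(2b/i)$, so that $L\ge6$. Lemma 5.13 and the estimate $V(b+2i+1,i)\ge(b/i)^i$ give
$$s\ \ge\ b-\log a\ >\ i(L-3)-(2L+2\log i+1)\ \ge\ iL/2-iL/4 .$$
So $s\ge iL/4\ge i$. Hence $\log(2b/s)\le L$ and $\psi\ge i/4$.

*Lower bound.* Let $\eta=\varepsilon j/k$, so that $c-ja/k\ge\eta c$. Let $\kappa>0$ be sufficiently small in terms of $j,k,\varepsilon$, and put
$$\ell=\lfloor\kappa\min(c,\psi)\rfloor,\qquad m=\min(b,\lfloor\eta c/2\rfloor).$$
We show that $\lambda\ge\ell$, and may assume $\ell\ge1$. Then $b,c,s\ge1/\kappa$. It follows that $s=b-\log a$, that $2\ell\le m$, and that $c\ge ja/k+m+j$.

By Lemma 5.12 it remains to check that $(a+1)V(m,2\ell)<2^m$. We use $V(m,2\ell)\le(3m/(2\ell))^{2\ell}$.

If $m=\lfloor\eta c/2\rfloor$, then $2\ell\le2\kappa c$ gives $V(m,2\ell)\le2^{m/2}$. Also $a+1\le2c<2^{m/2}$.

If $m=b$, put $K=\log(2b/s)\ge1$. Since $2\ell\le2\kappa s/K$,
$$\log V(b,2\ell)\le\frac{2\kappa s}K\log\frac{3bK}{2\kappa s}\le2\kappa s\Big(2+\log\frac1\kappa\Big)\le\frac s2 .$$
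Also $\log(a+1)\le b-s+1$. The sum of the two bounds is less than $b$. □

## 6. Conclusion.

For spurious data with finite bounds, the number of extra errors caused by multiple sources is exactly the largest defect of a configuration of Hamming balls. This decides every inclusion between the criteria $\mathbf{Mul}^j_k\mathbf N^c\mathbf{Ex}^d$. It also shows that, with equal noise bounds, multiple texts cease to be a restriction once the noise level reaches order $b2^b$.

We have not obtained a closed formula for the loss at all parameters. In particular, we do not know whether the bound in Theorem 5.5(2), rounded up, is always attained. Incomplete and imperfect texts are not treated here. For them the set of faulty arguments cannot in general be found in the limit, so Step 1 of the simulation would have to be replaced.

## REFERENCES

[1] N. Alon, Z. Jin, and B. Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

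[2] G. Baliga, S. Jain, and A. Sharma. Learning from multiple sources of inaccurate data. *SIAM Journal on Computing*, 26:961–990, 1997.

[3] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[4] D. Ellis. Irredundant families of subcubes. arXiv:1003.2960, 2010.

[5] M. Fulk and S. Jain. Learning in the presence of inaccurate information. *Theoretical Computer Science*, 161:235–261, 1996.

[6] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.

[7] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] M. Kummer and F. Stephan. Inclusion problems in parallel learning and games. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, pages 287–298, 1994.

[9] A. Li and I. Zhang. Characterizing the effect of noise in language generation in the limit. arXiv:2601.21237, 2026.

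[10] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, New York, 1967.

[11] J. R. Shoenfield. On degrees of unsolvability. *Annals of Mathematics*, 69:644–653, 1959.

[12] F. Stephan. Noisy inference and oracles. *Theoretical Computer Science*, 185:129–157, 1997.
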